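\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\abbr}[1]{{\sc\lowercase{#1}}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\def\b{\beta}
\def\e{\epsilon}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\SN{{\mathbb S}_N}
\def\Es{E_\star}
\def\bx{{\bf x}}
\def\be{{\bf e}}
\def\bw{{\bf w}}
\def\bz{{\bf z}}
\def\bv{{\bf v}}
\def\BB{{\bf B}}
\def\BJ{{\bf J}}
\def\bsigma{{\boldsymbol\sigma}}
\def\CD{{\mathcal D}}
\def\CL{{\mathcal L}}
\def\CK{{\mathcal K}}
\def\CJ{{\mathcal J}}
\def\hx{\widehat x}
\def\hX{\widehat X}
\def\hY{\widehat Y}

\begin{document}

\title[Trapping and escape near critical points]
{Dynamics for pure spherical spin glasses:\\ Trapping and escape near critical points}
\author{Claude}
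\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the large time behavior of the thermodynamic limit of Langevin
dynamics for the pure spherical $m$-spin model, $m\ge3$, started uniformly on a
band around a critical point. The overlap with that point tends to zero if its
energy is above the threshold, or if the temperature exceeds its spinodal
temperature. Conversely, if the energy is at or below the threshold and the
temperature is at most a universal fraction of the spinodal one, all bands within
a fixed angle relax without aging to the \abbr{TAP} state, as predicted by Dembo and
Subag. The angle does not depend on the energy, so even marginal minima have
macroscopic basins of attraction. For wells deeper than a universal multiple of the
threshold, we prove this relaxation up to and including the spinodal temperature.
\end{abstract}

\maketitle

\section{Introduction}

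The landscape of a spherical spin glass has exponentially many local minima, and
its slow dynamics are usually explained by motion within and between the
wells around them. This paper is about a basic question on a single well: if the
dynamics start near a critical point, out of equilibrium, do they stay there?

Fix $m\ge 3$ and $\nu(r)=r^m$. Let $H_\BJ$ be the centered Gaussian field on $\R^N$ of
covariance $N\nu(\langle\bx,\bx'\rangle/N)$, and consider the diffusion
\begin{equation}\label{sde}
d\bx_t=-f_L'(\|\bx_t\|^2/N)\,\bx_t\,dt-\b\nabla H_\BJ(\bx_t)\,dt+d\BB_t,
\qquad f_L(r)=L(r-1)^2+\frac{\varphi}{4j}r^{2j},
\end{equation}
where $j>m/4$ is an integer. For large $L$ it stays close to the sphere $\SN$ of
radius $\sqrt N$. Fix $\bsigma\in\SN$, $\Es>0$ and $q_o\in(0,1]$, and take
$\varphi=1+2\b m\Es q_o^m$. Condition $\bsigma$ to be a critical point of $H_\BJ$ on
$\SN$ with $H_\BJ(\bsigma)=-N\Es$, and draw $\bx_0$ uniformly from the band
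$\{\bx\in\SN:\langle\bx,\bsigma\rangle=Nq_o\}$. By homogeneity, critical points on
spheres of other radii reduce to this case.

Dembo and Subag \cite[Theorem 1.1, Proposition 1.6]{DS}, extending
\cite{BDG,CHS,CK,DGM}, proved that as $N\to\infty$ (in every $L_p$) and then
$L\to\infty$, uniformly on compacts,
\[
\tfrac1N\big(\langle\bx_s,\bx_t\rangle,\ \langle\bx_s,\BB_t\rangle,\
\langle\bx_s,\bsigma\rangle,\ -H_\BJ(\bx_s)\big)\longrightarrow
\Big(C(s,t),\ \int_0^tR(s,u)du,\ q(s),\ H(s)\Big).
\]
Here $C(s,s)=R(s,s)=1$, $R(s,t)=0$ for $s<t$, $q(0)=q_o$, and
$\bar C(s,t):=C(s,t)-q(s)q(t)$ is a non-negative definite kernel. With
$\Phi(s,u):=\nu'(C(s,u))-\nu'(q(s)q(u))$, their equations read, for $s\ge t$,
\begin{align}
\partial_sR(s,t)&=-\mu(s)R(s,t)+\b^2\int_t^sR(s,u)\nu''(C(s,u))R(u,t)du,\label{eqR}\\
\partial_s\bar C(s,t)&=-\mu(s)\bar C(s,t)+\b^2\int_0^sR(s,u)\nu''(C(s,u))\bar C(u,t)du
+\b^2\int_0^tR(t,u)\Phi(s,u)du,\label{eqC}\\
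q'(s)&=-\mu(s)q(s)+\b^2\int_0^sR(s,u)q(u)\big[\nu''(C(s,u))-\nu''(q(s)q(u))\big]du
+\b m\Es q(s)^{m-1},\label{eqq}\\
\mu(s)&=\tfrac12+\b mH(s),\qquad H(s)=\Es q(s)^m+\b\int_0^sR(s,u)\Phi(s,u)du.\label{eqH}
\end{align}

In \cite[Section 2]{DS} the large time limit is found for small $\b$, where
$q(t)\to0$, and for the solvable case $m=2$. Beyond these cases there is a prediction,
which we now recall. Set
\[
E_\infty:=2\sqrt{1-1/m},\qquad g(r):=\nu''(r)(1-r)^2,\qquad\alpha_m^2:=1-2/m,
\]
so that $\alpha_m^2$ maximizes $g$ on $[0,1]$. The Hessian at $\bsigma$ has a spectral
gap if $\Es>E_\infty$, is marginal at the threshold $\Es=E_\infty$, and has order $N$
negative eigenvalues if $\Es<E_\infty$, see \cite{ABC}. For $\Es\ge E_\infty$
define $y\in(0,1]$, the spinodal inverse temperature $\b_+$ and, when $\b\ge\b_+$,
the latitude $\alpha\in[\alpha_m,1)$, by
\begin{equation}\label{tap}
y+\frac1y=\frac{2\Es}{E_\infty},\qquad
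\b_+(\Es):=\frac{y}{2\sqrt{g(\alpha_m^2)}},\qquad 4\b^2g(\alpha^2)=y^2 .
\end{equation}
The point $\alpha\bsigma$ is the \abbr{TAP} state of \cite{BBM,KPV}. The prediction is
that once $\b>\b_+$, and for $q_o$ near one, $q(t)$ can converge to $\alpha$ without
aging. The correlation should then approach the solution of the \abbr{FDT} equation
\begin{equation}\label{fdt}
D'(\tau)=-\frac12-\int_0^\tau\big[\gamma+2\b^2\nu'(D(v))\big]D'(\tau-v)dv,\qquad D(0)=1,
\end{equation}
for $\gamma=\gamma(\alpha^2)$, where we set
\[
\gamma(d):=\frac1{2(1-d)}-2\b^2\nu'(d),\qquad V(d):=\nu(1)-\nu(d)-(1-d)\nu'(d).
\]

The closest rigorous results start in equilibrium. Ben Arous and Jagannath \cite{BJ}
prove, for $m\ge4$, exponentially long exit times from bands around deep minima, when
$\bx_0$ follows the Gibbs measure conditioned on the band. Dembo and Subag \cite{DS2}
derive the limit equations for Gibbs initial conditions and identify the stationary
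solution when the initial and running temperatures agree. When they differ, they give
necessary conditions for localization. Out of equilibrium, \cite{BGJ} bounds the
evolution of the energy and its gradient, and Sellke \cite{Se} shows that
disorder independent starts reach the threshold energy as $\b\to\infty$. Basins of attraction were studied
numerically for $m=3$. Barrat and Franz \cite{BF} report vanishing basins for uniform
starts around a thermalized configuration near the dynamical temperature, while Chandra
and Ioffe \cite{CI} report a non-trivial critical overlap at low temperature. We know of
no proof, for any $m\ge3$, that a solution of \eqref{eqR}--\eqref{eqH} converges to the
localized state. Our main result gives one, uniformly down to the threshold.

\begin{theo}\label{thm-trap}
There is an absolute constant $\e\in(0,1)$ with the following property. Let $m\ge3$,
$\Es\ge E_\infty$, $\b\ge\b_+$ and $q_o\in(0,1]$. Assume one of the following.
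\begin{itemize}
\item[(a)] $\b\ge\b_+/\e$ and $q_o^2\ge1-\e/m$.
\item[(b)] $\Es\ge E_\infty/\e$ and $q_o^2\ge1-1/(m-1)$.
\item[(c)] $\Es>E_\infty$, $q_o^{m-2}>y/\sqrt{1+y^2}$ and $\b>\b_0(m,\Es)$, for the
finite $\b_0$ determined by \eqref{beta0}.
\end{itemize}
Then, as $t\to\infty$, we have $q(t)\to\alpha$, $H(t)\to\alpha^m\Es+2\b V(\alpha^2)$ and
\begin{equation}\label{noaging}
\sup_{\tau\ge0}\Big\{|C(t+\tau,t)-D(\tau)|+|R(t+\tau,t)+2D'(\tau)|\Big\}\to0,
\end{equation}
where $D$ solves \eqref{fdt} for $\gamma=\gamma(\alpha^2)$ and decreases to $\alpha^2$.
\end{theo}

Our second result excludes every kind of localization, with or without aging, outside the
predicted region.

\begin{theo}\label{thm-esc}
Let $m\ge3$, $\Es>0$, $\b>0$ and $q_o\in(0,1]$. If $\Es<E_\infty$, or if
$\Es\ge E_\infty$ and $\b<\b_+$, then $q(t)\to0$. In the second case also
$C(t+\tau,t)\to D(\tau)$ for each $\tau\ge0$, where $D$ solves \eqref{fdt} for $\gamma=1/2$.
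\end{theo}

Together they give two sharp transitions. Both are discontinuous, since $\alpha\ge\alpha_m$.

\begin{cor}\label{cor}
Let $m\ge3$ and $\sqrt{1-\e/m}\le q_o\le1$.
\begin{itemize}
\item[(i)] Fix $\b\ge\b_+(E_\infty)/\e$. Then $q(t)\to\alpha$ if $\Es\ge E_\infty$, and
$q(t)\to0$ if $0<\Es<E_\infty$.
\item[(ii)] Fix $\Es\ge E_\infty/\e$. Then $q(t)\to\alpha$ if $\b\ge\b_+$, and $q(t)\to0$
if $\b<\b_+$.
\end{itemize}
\end{cor}

\begin{remark}
The annealed free energy of the band at latitude $q$ is
$2\b\Es q^m+2\b^2V(q^2)+\frac12\log(1-q^2)$. At $\Es=E_\infty$ its derivative is
$-q(1-q^2)^{-1}(2\b\sqrt{g(q^2)}-1)^2\le0$, so it presents no barrier to escape. The
Hessian has no gap either. By Theorem \ref{thm-trap}(a), such a marginal minimum
nevertheless attracts all bands within a macroscopic angle, at positive temperature. For stable minima, part
(c) gives an explicit angle: at $m=3$, each of them attracts all bands within $45^\circ$
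once $\b$ is large.
\end{remark}

\begin{remark}
We do not settle the whole phase diagram. Theorem \ref{thm-trap}(a),(b) and Theorem
\ref{thm-esc} leave out the square $1\le\Es/E_\infty<1/\e$, $1\le\b/\b_+<1/\e$, and we do
not locate the boundary of the basin. The constant $\e$ is small and not optimized. The
conditional model is defined for every $\Es$, but a typical landscape has wells as deep as
in (b) only for large $m$ (the ground state level $E_0(m)$ of \cite{ABC} diverges with $m$).
\end{remark}

\begin{remark}
All our statements take $N\to\infty$, then $L\to\infty$, then $t\to\infty$. For
$E_\infty<\Es<E_0(m)$, \cite[Theorem 1.5]{DS} and the second moment result of \cite{Su}
transfer them, in this order of limits, to all but a vanishing fraction of the
critical points of the unconditioned $H_\BJ$ at energy near $-N\Es$.
\end{remark}

The main new tool is a sum rule. After dividing $\bx_t$ by $q(t)$ and changing the clock,
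the response becomes a sub-probability kernel, at all times and for all $\b$ and
$q_o$ (Lemma \ref{lem-sum}). The equations then obey a maximum principle in the two time
variables. We build barriers from the response itself, so they adapt to the
slow relaxation of a marginal well. Two other ingredients adapt known ideas. One is the
bound on \abbr{FDT} violations by entropy production, due to Cugliandolo, Dean and Kurchan
\cite{CDK}. The other is the algorithmic energy bound $\int\sqrt{\nu''}$ of \cite{AMS,HS},
applied to Langevin dynamics in \cite{Se}. We prove the versions we need.

In Section \ref{sec-asymp} we describe the large time limit points and prove Theorem
\ref{thm-esc}. Section \ref{sec-trap} proves Theorem \ref{thm-trap}. Both use
Proposition \ref{prop-rev}, the only step that returns to finite $N$, whose proof is
deferred to Section \ref{sec-rev}.

\section{Large time asymptotic: proof of Theorem \ref{thm-esc}}\label{sec-asymp}

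In this section $\Es>0$, $\b>0$ and $q_o\in(0,1]$ are arbitrary.

\begin{lem}\label{lem-pos}
We have $R\ge0$, $\bar C\ge0$, $q>0$ and
\begin{equation}\label{rep}
\bar C(s,t)=\bar C_o(s,t)+\b^2\int_0^s\!\!\int_0^tR(s,u)R(t,v)\Phi(u,v)\,dv\,du,
\end{equation}
where $\bar C_o(s,t):=(1-q_o^2)R(s,0)R(t,0)+\int_0^{s\wedge t}R(s,u)R(t,u)du$.
\end{lem}

\begin{proof}
Since $\bar C(s,s)=1-q(s)^2$, equations \eqref{eqC}--\eqref{eqH} give
$\frac{d}{ds}\bar C(s,s)=1+2\partial_s\bar C(s,s)$. By \eqref{eqR}, the right side of
\eqref{rep} satisfies this relation and the linear equation \eqref{eqC}, with the same
value at $(0,0)$. Gronwall's lemma gives \eqref{rep}.

Now regard $\mu$ as given and write \eqref{eqR}, \eqref{eqq} in Duhamel form. With
\eqref{rep} they form a Volterra system for $(R,q,\bar C)$ whose nonlinearities are
polynomials with non-negative coefficients. Picard iteration on successive short intervals
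shows that all three functions are non-negative. Then $q'\ge-\mu q$, so $q>0$.
\end{proof}

We shall use the following standard bound (cf. \cite{GM}). If
$\partial_sR=-\mu R+\int_t^sR(s,u)A(s,u)R(u,t)du$ and $R(t,t)=1$, with $0\le A\le A_0$ and
$\mu\ge\mu_0$, then comparison with constant coefficients gives, for $\tau=s-t$,
\begin{equation}\label{catalan}
R(s,t)\le e^{-\mu_0\tau}\sum_{n\ge0}\frac{A_0^n\tau^{2n}}{n!(n+1)!}\le e^{(2\sqrt{A_0}-\mu_0)\tau}.
\end{equation}

As $\bar C$ is non-negative definite, there are unit vectors $\be_\star$, $\be_s$ in a
Hilbert space with $\langle\be_s,\be_t\rangle=C(s,t)$ and $\langle\be_s,\be_\star\rangle=q(s)$.
Let $\Pi_t$ be the projection on the closed span of $\be_\star$ and $\{\be_u,u\le t\}$.
The next proposition expresses the asymptotic reversibility of the dynamics.

\begin{prop}\label{prop-rev}
There are finite constants $A_\ell$ and a function $\eta(t)\to0$ such that, for
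$1\le t\le t'\le t+\ell$ and $s\ge t'$,
\begin{equation}\label{rev1}
|q(t')-q(t)|+|H(t')-H(t)|+\Big|C(s,t')-C(s,t)-\frac12\int_t^{t'}R(s,u)du\Big|\le A_\ell\eta(t),
\end{equation}
and, for $t\ge1$ and $s,s'\in[t+1,t+\ell]$,
\begin{equation}\label{rev2}
\|\Pi_t(\be_s-\be_{s'})\|^2\le\int_t^{t+1}\big[C(2s-u,u)+C(2s'-u,u)-2C(s+s'-u,u)\big]du+A_\ell\eta(t).
\end{equation}
\end{prop}

Define $\Theta(\bw):=\sqrt m\,(\bw^{\otimes(m-1)}-\langle\bw,\be_\star\rangle^{m-1}\be_\star^{\otimes(m-1)})$,
which is Lipschitz on the unit ball and satisfies
$\langle\Theta(\be_s),\Theta(\be_u)\rangle=\Phi(s,u)\ge0$. Let
$\bz_s:=\b\int_0^sR(s,u)\Theta(\be_u)du$. By \eqref{eqH} and \eqref{rep},
\begin{equation}\label{Hz}
H(s)=\Es q(s)^m+\langle\Theta(\be_s),\bz_s\rangle,\qquad\|\bz_s\|\le1 .
\end{equation}
In particular $\mu$ is positive and bounded.

\begin{lem}\label{lem-loc}
Every sequence $t_n\to\infty$ has a subsequence along which, locally uniformly in $s\ge t$ in $\R$,
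\[
(q,H)(t_n+s)\to(q_\infty,H_\infty),\qquad (C,R)(t_n+s,t_n+t)\to(D,-2D')(s-t).
\]
Here $D$ decreases to some $d\in[q_\infty^2,1)$ and solves \eqref{fdt} for $\gamma=\gamma(d)$.
If $d>0$, then with $y_d:=2\b\sqrt{g(d)}$,
\begin{equation}\label{tapE}
H_\infty-2\b V(d)=\tfrac12E_\infty d^{m/2}\big(y_d+1/y_d\big).
\end{equation}
\end{lem}

\begin{proof}
Choose a subsequence along which $(q,H)(t_n)$ converges. By \eqref{rev1}, on bounded windows
around $t_n$ we have $\mu\to\mu_\infty:=\frac12+\b mH_\infty$ and
$C(s,t)=1-\frac12\int_t^sR(s,u)du+o(1)$. Substituting in \eqref{eqR} gives, up to $o(1)$, a
closed autonomous Volterra equation for $R$. By \eqref{catalan} and Gronwall's lemma, the
shifts of $R$ converge to its unique solution, which by uniqueness has the form
$R_\infty(s-t)$. The function $D(\tau)=1-\frac12\int_0^\tau R_\infty$ is non-increasing and at least
$q_\infty^2$, by Lemma \ref{lem-pos}, and
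\begin{equation}\label{Rinf}
R_\infty'=-\mu_\infty R_\infty+\b^2\big(R_\infty\nu''(D)\big)*R_\infty .
\end{equation}
This is the derivative of \eqref{fdt} with $\gamma=\mu_\infty-2\b^2\nu'(1)$. Integrating
\eqref{Rinf} over $\R_+$, where $\int R_\infty=2(1-d)$, gives $\gamma=\gamma(d)$. Hence
$\b m(H_\infty-2\b V(d))=\frac{d}{2(1-d)}+2\b^2d(1-d)\nu''(d)$, which is \eqref{tapE}.
\end{proof}

The next lemma is the algorithmic energy bound, in a form suited to the limit equations.

\begin{lem}\label{lem-alg}
Let $\bw$, $\bz$ and $q_w$ be the averages of $\be_s$, $\bz_s$ and $q(s)$ over a bounded interval. Then
\[
\langle\Theta(\bw),\bz\rangle\le\int_{q_w^2}^{\|\bw\|^2}\sqrt{\nu''(r)}\,dr=E_\infty\big(\|\bw\|^m-q_w^m\big).
\]
\end{lem}

\begin{proof}
For $\lambda\in[0,1]$ consider the equation
\[
B_\lambda(s,t)=\lambda\bar C_o(s,t)+\b^2\iint R(s,u)R(t,v)\Phi_\lambda(u,v)\,dv\,du,
\]
where $\Phi_\lambda(u,v):=\nu'(q(u)q(v)+B_\lambda(u,v))-\nu'(q(u)q(v))$.
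Its Picard iterates from zero are polynomials in $\lambda$ that vanish at $\lambda=0$. Their
coefficients are non-negative, increase along the iteration, and are non-negative definite
kernels by the Schur product theorem. By \eqref{rep} the iterates are at most $\bar C$. They
thus converge to a solution $B_\lambda$, given by a power series, with $B_0=0$ and with
$\partial_\lambda B_\lambda$ non-negative definite for $\lambda<1$. By Volterra uniqueness $B_1=\bar C$.

Adjoin an index $w$, with $q(w)=q_w$ and with $B_\lambda(w,\cdot)$ defined by averaging. On the
enlarged index set, $\partial_\lambda\Phi_\lambda=\nu''(q\otimes q+B_\lambda)\,\partial_\lambda B_\lambda$
is non-negative definite. Let $R_w(u)$ be the average of $R(s,u)$ and put
$b(\lambda):=B_\lambda(w,w)$ and $e(\lambda):=\b\int R_w(u)\Phi_\lambda(w,u)du$. By Cauchy-Schwarz,
\[
e'(\lambda)^2\le\partial_\lambda\Phi_\lambda(w,w)\cdot
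\b^2\iint R_w(u)R_w(v)\partial_\lambda\Phi_\lambda(u,v)\,dv\,du
\le\nu''(q_w^2+b(\lambda))\,b'(\lambda)^2 .
\]
Take square roots and integrate, noting that $e(0)=0$, $e(1)=\langle\Theta(\bw),\bz\rangle$ and
$b(1)=\|\bw\|^2-q_w^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-esc}]
Take a subsequence as in Lemma \ref{lem-loc} and apply Lemma \ref{lem-alg} on
$I=[t_n+\ell,t_n+2\ell]$. Write $o(1)$ for terms that vanish as $n\to\infty$ and then
$\ell\to\infty$. Uniformly in $s\in I$ and $u\in[t_n,t_n+2\ell]$, we have $\|\bw\|^2=d+o(1)$
and $\langle\bw,\be_u\rangle=d+o(1)$, while \eqref{rev2} gives $\|\Pi_{t_n}(\be_s-\bw)\|=o(1)$.

Split the integral defining $\bz_s$ at $u=t_n$. The part over $u\le t_n$ has norm at most
$\|\bz_s\|\le1$, because $R,\Phi\ge0$. Its inner product with $\Theta(\bw')$ is unchanged if $\bw'$
is replaced by $\Pi_{t_n}\bw'$. Hence it contributes $o(1)$ to
$\langle\Theta(\be_s)-\Theta(\bw),\bz_s\rangle$. The other part contributes
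\[
\b\int_0^\infty R_\infty(\tau)\big[\nu'(D(\tau))-\nu'(d)\big]d\tau+o(1)=2\b V(d)+o(1).
\]
Averaging \eqref{Hz} over $I$, we obtain
$H_\infty-2\b V(d)\le\Es q_\infty^m+E_\infty(d^{m/2}-q_\infty^m)$. If $d>0$, then \eqref{tapE} turns this into
\begin{equation}\label{key}
\frac12\Big(y_d+\frac1{y_d}\Big)\le1+\Big(\frac{\Es}{E_\infty}-1\Big)\Big(\frac{q_\infty^2}{d}\Big)^{m/2}.
\end{equation}
The left side is at least one, so $\Es<E_\infty$ forces $q_\infty=0$. If $\Es\ge E_\infty$, the
right side is at most $\frac12(y+1/y)$, so $y\le y_d\le y\b/\b_+$. Thus $\b<\b_+$ forces $d=0$,
hence $q_\infty=0$ and $\gamma(d)=1/2$. This holds for every limit point, which proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm-trap}}\label{sec-trap}

Assume from now on that $\Es\ge E_\infty$ and $\b\ge\b_+$. Set $a:=y^2$ and $c:=\b\sqrt{\nu''(1)}/y$,
so that $\b m\Es=c(1+a)$. Introduce the clock $\tau(s):=c\int_0^sq(u)^{m-2}du$ and the kernels
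\[
\rho(\tau(s),\tau(t)):=R(s,t)\frac{q(t)}{q(s)},\qquad k(\tau(s),\tau(t)):=\frac{\bar C(s,t)}{q(s)q(t)} .
\]
Throughout this section time is measured by the new clock. The kernel $k$ is non-negative and
non-negative definite, with $1+k(s,s)=q^{-2}$. If $k$ is bounded, the new clock runs to infinity
and is comparable with the old one. Define
\[
M(r):=a\,\frac{(1+r)^{m-1}-1}{m-1},\qquad Q(r):=M(r)-ar,\qquad T(r):=\frac{(1+r)^{m/2}}{2c}.
\]
The polynomial $Q$ has non-negative coefficients and $Q(0)=Q'(0)=0$. The function $T$ is strictly convex.
With $r_m:=2/(m-2)$, the ratio $T(r)/r$ strictly decreases on $(0,r_m]$ and
$T(r_m)=r_m\b_+/\b$. By \eqref{tap}, $\theta:=\alpha^{-2}-1\le r_m$ is the smallest fixed point of $T$.

By \eqref{eqq}, the function $(\mu+q'/q)/(cq^{m-2})$ becomes in the new clock
\begin{equation}\label{kappa}
\kappa(s):=1+a+\int_0^s\rho(s,u)Q'(k(s,u))du .
\end{equation}
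Put $\Sigma:=\rho\,M'(k)$ and $\CD f(s):=f'(s)+\kappa(s)f(s)-\int_0^s\Sigma(s,u)f(u)du$.
Then \eqref{eqR} says that $\CD\rho(\cdot,t)=0$ on $s>t$. Thus $\CD f=h$ if and only if
$f=\rho(\cdot,0)f(0)+\rho*h$, where $(\rho*h)(s):=\int_0^s\rho(s,u)h(u)du$. With
$r_o:=q_o^{-2}-1$, equation \eqref{rep} becomes
\begin{equation}\label{repk}
\begin{aligned}
k(s,t)=r_o\rho(s,0)\rho(t,0)&+2\int_0^{s\wedge t}T(k(u,u))\rho(s,u)\rho(t,u)du\\
&+\int_0^s\!\!\int_0^t\rho(s,u)\rho(t,v)M(k(u,v))\,dv\,du .
\end{aligned}
\end{equation}
For $t\le s$ define
\[
X(s,t):=1-\int_t^s\rho(s,u)du,\qquad x_s:=X(s,0),\qquad\Gamma(s,t):=ax_s+\int_0^t\Sigma(s,u)du,
\]
and extend $X$ symmetrically. For any quantity $Z$ write $\widehat Z:=1-a+aZ$. The positivity
of $x$ in the next lemma is the sum rule on which the proof rests.

\begin{lem}\label{lem-sum}
We have $x=\rho(\cdot,0)+a\rho*x>0$, $\CD\hx=\hx$ and $\rho*\hx\le\hx$. Further,
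$\rho\le X\le\hX\le1$, and for $s\ge t$,
\begin{equation}\label{eqX}
\partial_sX(s,t)=-X(s,t)+\Gamma(s,t)(1-X(s,t))+\int_t^s\Sigma(s,u)\big[X(u,t)-X(s,t)\big]du .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{kappa}, $\kappa(s)=1+\Gamma(s,s)$, that is, $\CD1=1+ax$. Also $\CD(1-x)=\CD(\rho*1)=1$.
Hence $\CD x=ax$ and $\CD\hx=\hx$, which give the first claims. The function
$\int_t^s\rho(s,u)du$, extended by zero to $s<t$, is mapped by $\CD$ to $1$ on $s>t$. This gives
\eqref{eqX}. Equivalently, on $s>t$ the function $X(\cdot,t)$ solves the equation of $\rho(\cdot,t)$
with the additional source $\Gamma\ge0$, so $X\ge\rho$.
\end{proof}

The next proposition reduces the theorem to an a priori bound on $k$.

\begin{prop}\label{prop-conv}
Suppose that $k\le\bar r$, where $\theta$ is the only fixed point of $T$ in $[0,\bar r]$. Suppose also that
\[
{\rm(A)}\quad Q'(k(s,t))\le\hX(s,t)\ \ \forall s,t,\qquad\text{or}\qquad
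{\rm(B)}\quad Q'(k(s,t))\le(\hx_s\hx_t)^{1/2}\ \ \forall s,t .
\]
Then the conclusions of Theorem \ref{thm-trap} hold.
\end{prop}

The three propositions below supply this bound, for $\e$ small enough.

\begin{prop}\label{prop-a}
In case (a), $|k-\theta X|\le K\hX$ and $\theta\le K/3$, where $K:=18\e/m$.
\end{prop}

\begin{prop}\label{prop-b}
In case (b), $k\le r_m$.
\end{prop}

\begin{prop}\label{prop-c}
Let $a<1$ and define $r_\star>0$ by $Q'(r_\star)=1$. If $r_o<r_\star$ and
\begin{equation}\label{beta0}
T(r_\star)<\tfrac12(1-a)^2r_\star,
\end{equation}
then $k(s,t)\le r_\star(\hx_s\hx_t)^{1/2}$. As $T$ is proportional to $1/\b$, condition
\eqref{beta0} has the form $\b>\b_0(m,\Es)$.
\end{prop}

Hereafter the constants in $O(\cdot)$ are absolute.

\begin{proof}[Proof of Theorem \ref{thm-trap}]
In case (a), $k\le2K\hX\le r_m$ and $Q'(k)=O(mk)=O(\e)\hX$. In case (b), $a\le\e^2$ and
$Q'(k)\le a(1+r_m)^{m-2}\le e^2a\le1-a\le\hX$. So (A) holds in both cases, with $\bar r=r_m$.
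In case (c), the condition on $q_o$ is exactly $r_o<r_\star$. Convexity of $Q'$ gives (B), and
$T(r_\star)<r_\star$ allows us to take $\bar r=r_\star$. Now apply Proposition \ref{prop-conv}.
\end{proof}

\subsection{Proof of Proposition \ref{prop-conv}}
Take a subsequence as in Lemma \ref{lem-loc}, with $t_n$ now expressed in the new clock. The shifts of
$\rho$ and $k$ converge to functions $\rho_\infty$, $k_\infty$ of the time difference. Averages of
$\kappa$ over bounded windows converge to $\kappa_\infty=\mu_\infty/(cq_\infty^{m-2})$. Define
$Z\in[0,1)$ by
\begin{equation}\label{Zdef}
1-Z:=\int_0^\infty\rho_\infty=2cq_\infty^{m-2}(1-d).
\end{equation}
We first show that $Z=0$. Integrating \eqref{Rinf} gives
$\kappa_\infty=(1-Z)^{-1}+\int\rho_\infty M'(k_\infty)$. Let $I=[t_n+\ell,t_n+2\ell]$, and let
$n\to\infty$ and then $\ell\to\infty$. Then $X(s,t_n)\to Z$ uniformly on $I$. By \eqref{kappa}, the
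average over $I$ of $F(s):=\int_0^{t_n}\rho(s,u)Q'(k(s,u))du$ tends to
\begin{equation}\label{far}
\frac1{1-Z}+a(1-Z)-1-a=\frac{Z\widehat Z}{1-Z}.
\end{equation}
Under (A), $F(s)\le(X\hX)(s,t_n)$. Under (B), Cauchy-Schwarz, $\hx_s\le\hX(s,t_n)$ and $\rho*\hx\le\hx$ give
\[
F(s)^2\le(X\hX)(s,t_n)\Big[\hx_s-\int_{t_n}^s\rho(s,u)\hx_u\,du\Big].
\]
The average of the bracket is $Z$ times the average of $\hx_s$, up to $o(1)$, hence at most
$Z\widehat Z+o(1)$. In both cases \eqref{far} is at most $Z\widehat Z$, so $Z=0$.

Since this holds for every limit point and $X(s,t)$ increases in $t\le s$, we get that
$X(s,t)\to0$ uniformly as $s-t\to\infty$. Let $r$ be the limsup of $k(s,t)$ as both $t$ and
$s-t$ tend to infinity. By (A) or (B), $Q'(r)\le1-a$. The first two terms of \eqref{repk} are at
most $(r_o+2T(\bar r))X(s,t)$. In the third, $\rho(s,\cdot)$ and $\rho(t,\cdot)$ are
sub-probability densities that are tight around $s$ and $t$. Hence $r\le M(r)$, that is,
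$(1-a)r\le Q(r)$. If $r>0$, this contradicts $Q(r)<rQ'(r)\le(1-a)r$. So $r=0$.

Consequently $d=q_\infty^2$ at every limit point. By \eqref{Zdef}, $q_\infty^{-2}-1$ is then a fixed point
of $T$, so $q_\infty=\alpha$. Lemma \ref{lem-loc} now gives the limits of $q$ and $H$, and gives
\eqref{noaging} for bounded $\tau$. Large $\tau$ are covered by $r=0$ and $\rho\le X$. \qed

\subsection{A maximum principle and the proof of Proposition \ref{prop-c}}
For a kernel $F$ and $s\ge t$, with $\partial_s$ taken within the region $s\ge t$, set
\begin{align*}
\CL F(s,t)&:=\partial_sF(s,t)+\kappa(s)F(s,t)-\int_0^s\Sigma(s,u)F(u,t)du-a\int_0^t\rho(t,u)F(s,u)du,\\
\CJ F(s)&:=\frac12\frac{d}{ds}\big[F(s,s)\big]-\partial_sF(s,s).
\end{align*}
Since $\Sigma,\rho\ge0$, if $s>0$, $F\le0$ on $[0,s]^2$ and $F(s,t)=0$, then
\begin{equation}\label{mp}
\CL F(s,t)\ge-{\bf1}_{\{t=s\}}\,\CJ F(s).
\end{equation}
Next, let $F=\prod_iF_i^{p_i}$ with $F_i>0$, $p_i>0$ and $\sum_ip_i=1$. Then at $(s,t)$,
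\begin{equation}\label{gm}
\frac{\CL F}{F}=\sum_ip_i\frac{\CL F_i}{F_i}+\int\Big(\sum_ip_i\xi_i-\prod_i\xi_i^{p_i}\Big)d\pi,
\qquad\xi_i:=\frac{F_i(\cdot)}{F_i(s,t)},
\end{equation}
where $\pi$ puts mass $\Sigma(s,u)du$ at $(u,t)$ and mass $a\rho(t,u)du$ at $(s,u)$. The integrand is non-negative.

We record the action of $\CL$ and $\CJ$ on our kernels. From \eqref{repk},
\begin{equation}\label{Lk}
\CL k(s,t)=\int_0^t\rho(t,u)Q(k(s,u))du,\qquad\CJ k(s)=T(k(s,s)).
\end{equation}
By \eqref{eqX} and Fubini's theorem, the symmetric kernel $X$ satisfies
\[
\CD X(\cdot,t)(s)=ax_s+\int_0^t\Sigma(s,u)(1-X(t,u))du=ax_sx_t+\int_0^t\rho(t,u)\Gamma(s,u)du .
\]
Therefore
\begin{equation}\label{LX}
\CL X(s,t)=ax_sx_t+\int_0^t\rho(t,u)(\Gamma-aX)(s,u)du,\qquad\CJ X=1 .
\end{equation}
We have $\Gamma\ge aX$ and $\CL1=1-a+ax_s+ax_t$. Viewing $\hx_s$ and $\hx_t$ as kernels in $(s,t)$, we get
from this and Lemma \ref{lem-sum} that
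\begin{equation}\label{super}
\CL\hX\ge\hx_s\hx_t,\qquad\CL\hx_s=\hx_s\hx_t,\qquad\CL\hx_t=(1+ax_s)\hx_t-a(\rho*\hx)(t)\ge\hx_s\hx_t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop-c}]
Let $\Omega:=r_\star(\hx_s\hx_t)^{1/2}$, which exceeds $k$ at $(0,0)$. Suppose $s$ is the first time at
which $k(s,t)=\Omega(s,t)$ for some $t\le s$. By \eqref{gm} and \eqref{super},
$\CL\Omega\ge\frac12(\hx_s+\hx_t)\Omega\ge r_\star\hx_s\hx_t$. For $z\in[0,1]$ we have
$Q(zr_\star)\le z^2Q(r_\star)\le z^2r_\star/2$. So \eqref{Lk} and $\rho*\hx\le\hx$ give
$\CL k\le r_\star\hx_s\hx_t/2$ at $(s,t)$. Thus $\CL(k-\Omega)\le-(1-a)^2r_\star/2<-T(r_\star)$.
As $\CJ\Omega=0$, this contradicts \eqref{mp}.
\end{proof}

The other two cases use $W:=\vartheta X-k$ for a constant $\vartheta>0$. This kernel measures the violation of
\abbr{FDT} at temperature $\vartheta$. Put $\Delta:=\Gamma-M(\vartheta X)/\vartheta$ and
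$\Xi:=\vartheta\Delta+Q(\vartheta X)-Q(k)$. By \eqref{Lk} and \eqref{LX},
\begin{equation}\label{LW}
\CL W(s,t)=\vartheta ax_sx_t+\int_0^t\rho(t,u)\Xi(s,u)du,\qquad\CJ W(s)=\vartheta-T(k(s,s)).
\end{equation}
Since $\partial_vX(s,v)=\rho(s,v)$, we have
$\Delta(s,u)=\int_0^u\rho(s,v)[M'(k)-M'(\vartheta X)](s,v)dv-Q(\vartheta x_s)/\vartheta$.
Hence, if $M''\le\Lambda$ on an interval containing $0$, $\vartheta$ and the values of $k$, then
\begin{equation}\label{err}
|\Delta(s,u)|\le\Lambda\int_0^u\rho(s,v)|W(s,v)|dv+\Lambda\vartheta x_s^2,\qquad
|\Xi|\le\vartheta|\Delta|+\Lambda(\vartheta X+|W|)|W| .
\end{equation}

\subsection{Proof of Proposition \ref{prop-a}}
Here $\theta=T(\theta)\le T(r_m)\le\e r_m\le K/3$, and also $r_o\le K/3$. Take $\vartheta=\theta$.
On $[0,2K]$ we have $T'=O(\e)$ and $M''\le\Lambda$, with $\Lambda K=O(\e)$. No estimate below uses a
lower bound on $1-a$.

\smallskip\noindent\emph{Step 1: the equilibrium profile.}
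Let $M_\theta(z):=M(\theta z)/\theta\ge az$. By the theorem of G\"otze and Sj\"ogren \cite{GS}, for
any polynomial $M_\theta$ with non-negative coefficients the equation
\begin{equation}\label{eqY}
Y'(\tau)=-Y(\tau)-\int_0^\tau M_\theta(Y(\tau-v))Y'(v)dv,\qquad Y(0)=1,
\end{equation}
has a unique solution, and this solution is completely monotone. So $\hY$ is positive, non-increasing and
log-convex. From \eqref{eqY}, $a\int_0^\tau Y(\tau-v)|Y'(v)|dv\le Y(\tau)$, which is equivalent to each of
\begin{equation}\label{Y1}
\int_0^\tau\hY(\tau-v)|Y'(v)|dv\le\hY(\tau),\qquad
\int_0^\tau\big[\hY(\tau-v)-\hY(\tau)\big]|Y'(v)|dv\le\hY(\tau)Y(\tau).
\end{equation}
We deduce three bounds:
\begin{gather}
\hY(\tau/2)\le2\hY(\tau),\label{Y2}\\
\int_0^\tau\hY(\tau-v)^{1/2}|Y'(v)|dv\le\big[(1-Y(\tau))\hY(\tau)\big]^{1/2},\qquad
\int_0^\tau\hY(\tau-v)^{3/2}|Y'(v)|dv\le3\hY(\tau)^{3/2}.\label{Y3}
\end{gather}
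For the first, restrict the second integral of \eqref{Y1} to $v\ge\tau/2$ and multiply by $a$, getting
$(\hY(\tau/2)-\hY(\tau))^2\le\hY(\tau)^2$. The second is Cauchy-Schwarz. The third holds because $z^{3/2}$ is
$\frac32$-Lipschitz on $[0,1]$ and $Y\le\hY$.

\smallskip\noindent\emph{Step 2: the barriers.}
For $t\le s$ define
\[
h(s,t):=\big(\hY(s-t)\hY(s)\big)^{1/2},\qquad
\Omega(s,t):=\min\Big\{\hX(s,t),\ \big(\hX(s,t)\hx_s\hx_t\big)^{1/3}\Big\}.
\]
The proposition follows once we show that, for all $t\le s$,
\begin{equation}\label{boot}
|X(s,t)-Y(s-t)|<\tfrac14h(s,t),\qquad|W(s,t)|<K\Omega(s,t).
\end{equation}
Both hold at $s=0$. Suppose that $s$ is the first time at which one of them is an equality for some
$t\le s$. On $[0,s]^2$ we then have $k\le2K$ and
\begin{equation}\label{comp}
\tfrac34\hY(|u-v|)\le\hX(u,v)\le\tfrac54\hY(|u-v|).
\end{equation}
Let $\omega(u):=\hY(s-u)^{1/3}\hY(s)^{2/3}\le h(s,u)$, which is non-decreasing in $u\le s$. We claim that
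\[
\tfrac34\omega(u)\le\Omega(s,u)\le\tfrac52\omega(u).
\]
The lower bound follows from \eqref{comp} and the monotonicity of $\hY$. For the upper bound use \eqref{Y2}
as well, with the first term of the minimum if $u<s/2$ and the second otherwise. Thus \eqref{err} gives
\begin{equation}\label{err2}
\Delta(s,u)=O(\e)\hY(s-u)\omega(u),\qquad\Xi(s,u)=O(\e)K\hY(s-u)\omega(u).
\end{equation}

\smallskip\noindent\emph{Step 3: the second bound of \eqref{boot} is strict.}
Suppose that $\varsigma W(s,t)=K\Omega(s,t)$ for a sign $\varsigma$. Let $F$ be a term attaining the minimum in
$\Omega(s,t)$, choosing the second one if $t=s$. We claim that at $(s,t)$,
\begin{equation}\label{slack}
\CL F\ge\tfrac13\hx_s\hx_t+\tfrac1{320}\hX F .
\end{equation}
If $F=\hX$, then $\hX^2\le\hx_s\hx_t$ and the claim follows from \eqref{super}. Otherwise
$F\ge(\hx_s\hx_t)^{1/2}$. In \eqref{gm} keep only the mass of $\pi$ at points $(s,u)$, and use the
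inequality $\xi+1+\xi'-3(\xi\xi')^{1/3}\ge(1-\sqrt\xi)^2$. With \eqref{super}, this gives
\[
\frac{3\,\CL F}{F}\ge\hx_s+\hx_t+a\int_0^t\rho(t,u)\Big(1-\sqrt{\hX(s,u)/\hX(s,t)}\Big)^2du .
\]
In particular $\CL F\ge\frac23\hx_s\hx_t$. Let $u_0$ be the smallest $u\ge0$ with
$\hY(s-u)\ge\hY(s-t)/4$. For $u<u_0$ the ratio under the square root is at most $5/12$ by \eqref{comp},
so the square exceeds $1/8$. The right side is therefore at least
\[
\tfrac18\hX(t,u_0)\ge\tfrac3{32}\hY(s-u_0)\ge\tfrac3{160}\hX(s,t).
\]
Averaging the two lower bounds on $\CL F$ gives \eqref{slack}.

By \eqref{LW} and \eqref{err2}, $|\CL W|\le\theta\hx_s\hx_t+O(\e)K\hX F$ at $(s,t)$. As $\theta\le K/3$,
\[
\CL(\varsigma W-KF)(s,t)\le-\big(\tfrac1{320}-O(\e)\big)K\hX F .
\]
For $t<s$ this contradicts \eqref{mp}. For $t=s$ we have $\hX=1$, $\CJ F=aF/3\ge0$ and
$|\CJ W|=|T(\theta)-T(k(s,s))|=O(\e)KF$, so it again contradicts \eqref{mp}.

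\smallskip\noindent\emph{Step 4: the first bound of \eqref{boot} is strict.}
Suppose that $X(s,t)=B(s)$, where $B(u):=Y(u-t)+\frac\varsigma4h(u,t)$ for a sign $\varsigma$.
Necessarily $t<s$. By log-convexity, $h(u,t)/\hY(u-t)$ is non-decreasing in $u$ and
$0\le-\partial_uh(u,t)\le|Y'(u-t)|$. Hence $0\le-B'(u)\le2|Y'(u-t)|$. Since
$\varsigma(X(u,t)-B(u))\le0$ on $[t,s]$, with equality at $s$, \eqref{eqX} and an integration by parts give
\begin{equation}\label{touch}
0\le\varsigma\Big\{-B'(s)-B(s)+\Gamma(s,t)(1-B(t))-\int_t^s\Gamma(s,u)B'(u)du\Big\}.
\end{equation}
Write $\Gamma(s,u)=\Gamma_0(u)+G(u)$ with $\Gamma_0(u):=M_\theta(Y(s-u))$. Below, $h$, $Y$ and $\hY$ without
arguments mean $h(s,t)$, $Y(s-t)$ and $\hY(s-t)$.

By \eqref{eqY}, the terms of \eqref{touch} not involving $G$ add up to $-\frac14\CK h(\cdot,t)$, where
\[
\CK f:=f'(s)+(1+\Gamma_0(t))f(s)-\int_t^s\Gamma_0'(u)\big[f(u)-f(s)\big]du .
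\]
Also by \eqref{eqY}, $\CK Y(\cdot-t)=\Gamma_0(t)$, so $\CK\hY(\cdot-t)=1-a+\Gamma_0(t)\ge\hY$. Now
$\Gamma_0'\ge0$, and $h(u,t)\le(h/\hY)\hY(u-t)$ on $[t,s]$ with equality at $s$. Hence $\CK h(\cdot,t)\ge h$.

Turning to $G$, by \eqref{err2},
\[
G(u)=a\big[X(s,u)-Y(s-u)\big]+O(\e)\hY(s-u)h(s,u).
\]
The first term, multiplied by $\varsigma$, is at most $\frac a4h(s,u)$, with equality at $u=t$. Using $-B'\ge0$
and the second bound of \eqref{Y3}, the terms of \eqref{touch} involving $G$ are thus at most
\[
\frac a4\int_t^sh(s,u)|Y'(u-t)|du
+\frac{\varsigma a}{16}\Big\{\int_t^s\big[h(s,u)-h\big]\,|\partial_uh(u,t)|\,du-h^2\Big\}+O(\e)\hY h .
\]
By \eqref{Y3} the first integral is at most $h\sqrt{1-Y}$, and
$a\sqrt{1-Y}\le(1-\hY)^{1/2}\le1-\hY/2$. The second integral lies between $0$ and
$h(\sqrt{1-Y}-(1-Y))\le\hY h$, and also $h^2\le\hY h$. Altogether, \eqref{touch} yields
\[
0\le-\tfrac14h+\tfrac14(1-\hY/2)h+\tfrac1{16}\hY h+O(\e)\hY h=-\big(\tfrac1{16}-O(\e)\big)\hY h .
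\]
This is false for small $\e$, which proves \eqref{boot}. \qed

\subsection{Proof of Proposition \ref{prop-b}}
Here $a\le\e^2$ and $r_o\le r_m/2$. Take $\vartheta=r_m$ and put
\[
\delta(s):=W(s,s),\qquad w(s):=r_mx_s+\sup_{t\le s}|W(s,t)|,\qquad
w^*(s):=\sup_{u\le s}e^{-0.8(s-u)}w(u).
\]
Initially $w^*(0)\le3\delta(0)$. We show that $w^*\le4\delta$ on any interval $[0,S]$ on which
$w^*\le5\delta$. By continuity, and since $w>0$, it follows that $\delta>0$ at all times, which is the claim.

On such an interval $0\le k\le r_m$, so $M'(k)\le e^2a$ and we may take $\Lambda r_m=O(a)$. Since
$\kappa\ge1$, \eqref{catalan} gives $\rho(s,t)\le e^{-0.95(s-t)}$, and Lemma \ref{lem-sum} then gives
$x_s\le e^{-0.9s}$. Further $\kappa-1=O(a)$, and $\Xi(s,u)=O(a)w(s)$ by \eqref{err}. Also
$|W(u,t)|\le e^{0.8(s-u)}w^*(s)$ for $u,t\le s$. Hence \eqref{LW} reduces to
\begin{equation}\label{Wode}
\partial_sW(s,t)=-W(s,t)+O(a)\delta(s).
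\end{equation}
As $\b\ge\b_+$, we have $T(r_m)\le r_m$ and $T(0)\le r_m(1-2/m)^{m/2}\le r_m/e$. By convexity,
$\CJ W=r_m-T(r_m-\delta)\ge(1-1/e)\delta$. Therefore
\[
\delta'=2\partial_sW+2\CJ W\ge-\big(2/e+O(a)\big)\delta\ge-0.8\,\delta,
\]
so $\delta(u)\le e^{0.8(s-u)}\delta(s)$ for $u\le s$. Integrating \eqref{Wode} from $t$ now gives
$|W(s,t)|\le(1+O(a))\delta(s)$, while $r_mx_s\le2\delta(0)e^{-0.9s}\le2\delta(s)$. Thus $w\le4\delta$, and
then $w^*\le4\delta$. \qed

\section{Proof of Proposition \ref{prop-rev}}\label{sec-rev}

We follow the entropy production argument of \cite{CDK}. For \eqref{rev2} we add an approximate form of the
equilibrium identity between the correlation and the overlap of two copies (cf. \cite{BBM2}).

Besides the convergence quoted in the introduction, we use two facts from \cite{DS}. Let
$K_N(t):=\|\bx_t\|^2/N$. By \cite[Lemma 6.1]{DS}, its limit $K^{(L)}$ satisfies
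$\sup_t|K^{(L)}(t)-1|\le A/L$ for large $L$, so $f_L(K^{(L)})$ and $f_L'(K^{(L)})$ are bounded uniformly in
$t$ and $L$. By \cite[Proposition 3.8]{DS}, the normalized injective norm of the conditioned disorder is bounded
on an event of probability tending to one. On this event,
\[
\|\nabla^iH_\BJ(\bx)\|_{\rm op}\le AN^{1-i/2}(\|\bx\|^2/N)^{(m-i)/2},\qquad i=0,1,2 .
\]
Here and below $A$ denotes constants independent of $N$, $L$ and $t$. We restrict all expectations to this
event, which does not change their limits.

Fix $\BJ$. The drift of \eqref{sde} is $-\nabla U$ for the confining, semi-convex polynomial
$U=\b H_\BJ+\frac N2f_L(\|\cdot\|^2/N)$. For $t>0$, $\bx_t$ has a smooth, positive, rapidly decaying density
$p_t$, which justifies the integrations by parts below. Set $\bv_t:=-\nabla U-\frac12\nabla\log p_t$. The
generator ${\mathcal A}$ of \eqref{sde} satisfies, with all functions evaluated at $\bx_t$,
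\begin{equation}\label{ibp}
\E[G\,{\mathcal A}F]=\E[G\,\bv_t\cdot\nabla F]-\tfrac12\E[\nabla G\cdot\nabla F].
\end{equation}
The free energy ${\mathcal F}(t):=\int p_t(\log p_t+2U)$ has derivative $-2\E\|\bv_t\|^2$ and is at least
$-\log\int e^{-2U}\ge-AN$. By Girsanov's theorem and convexity of the entropy,
\[
{\mathcal F}(1)\le\frac12\int_0^1\E\|\nabla U(\bx_u)\|^2du+2\E\,U(\bx_1).
\]
From now on $\E$ also averages over $\BJ$. The measures $N^{-1}\E\|\bv_t\|^2dt$ on $[1,\infty)$ thus have mass at
most $A+o(1)$ as $N\to\infty$. Take vague limits along subsequences, first in $N$ and then in $L$, to get a finite
measure $\lambda$. Put $\eta(t):=\lambda([t,\infty))^{1/2}$.

By \eqref{ibp}, $\frac{d}{du}\E F(\bx_u)=\E[\bv_u\cdot\nabla F]$. Taking $F=\langle\cdot,\bsigma\rangle/N$ and
$F=H_\BJ/N$, Cauchy-Schwarz bounds the first two terms of \eqref{rev1}. Next, let ${\bf g}_r(\bx)$ be the mean at
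time $r$, given $\BJ$, of the diffusion started at $\bx$. By It\^o's formula,
$\partial_u\E\langle\bx_s,\BB_u\rangle=\E\,{\rm div}\,{\bf g}_{s-u}(\bx_u)$ for $u<s$. Differentiating
$\E\langle\bx_s,\bx_u\rangle=\E\langle{\bf g}_{s-u}(\bx_u),\bx_u\rangle$ with the help of \eqref{ibp} gives
\[
\partial_u\E\langle\bx_s,\bx_u\rangle-\tfrac12\partial_u\E\langle\bx_s,\BB_u\rangle=\E\langle\bx_s,\bv_u(\bx_u)\rangle .
\]
Integrating over $[t,t']$ and passing to the limit bounds the third term of \eqref{rev1}.

For \eqref{rev2}, fix $u\in[t,t+1]$ and let
$\psi(r,r'):=N^{-1}\E\langle{\bf g}_r(\bx_u),{\bf g}_{r'}(\bx_u)\rangle$ for $r+r'\le2\ell$. By \eqref{ibp},
\[
N(\partial_r-\partial_{r'})\psi=\E\langle{\bf g}_{r'},(\bv_u\cdot\nabla){\bf g}_r\rangle
-\E\langle{\bf g}_r,(\bv_u\cdot\nabla){\bf g}_{r'}\rangle .
\]
Since $f_L''\ge0$, the Jacobian of the flow of \eqref{sde} over $[u,u+r]$ has operator norm at most
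\[
\exp\int_u^{u+r}\big[A K_N(v)^{(m-2)/2}-f_L'(K_N(v))\big]dv .
\]
For fixed $L$ the integrand is bounded above, because $2j-1>(m-2)/2$. Its limit as $N\to\infty$ is bounded
uniformly in $L$ and $v$. By bounded convergence and Jensen's inequality, the limsup in $N$ of
$\E\|\nabla{\bf g}_r(\bx_u)\|_{\rm op}^4$ is thus at most $e^{A\ell}$, uniformly in $u$ and $r$. H\"older's inequality
gives, for large $N$,
\[
\big|\psi(r,r')-N^{-1}\E\langle\bx_{u+r+r'},\bx_u\rangle\big|=|\psi(r,r')-\psi(r+r',0)|
\le A_\ell\big(N^{-1}\E\|\bv_u\|^2\big)^{1/2}.
\]
Let ${\bf Z}$ be a fixed finite linear combination of $\bsigma$ and of vectors $\bx_v$ with $v\le t$. By the
Markov property and Cauchy-Schwarz, with $r=s-u$ and $r'=s'-u$,
\[
\big(N^{-1}\E\langle{\bf Z},\bx_s-\bx_{s'}\rangle\big)^2\le N^{-1}\E\|{\bf Z}\|^2\,
\big[\psi(r,r)+\psi(r',r')-2\psi(r,r')\big].
\]
Average over $u\in[t,t+1]$ and let $N\to\infty$, then $L\to\infty$. The corresponding combinations of $\be_\star$
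and $\be_v$ are dense in the range of $\Pi_t$, so \eqref{rev2} follows. \qed

\end{document}
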